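# A Short Proof that Online Lazy Gradient Descent is Universal on Strongly Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith showed that Online Lazy Gradient Descent has $O\big(\frac{L^2}{m\|a\|}\log N\big)$ expected regret against i.i.d costs on a smooth $m$-strongly convex domain. We prove this from the definitions in about a page, with no differential geometry or concentration inequalities. The proof allows nonsmooth domains and unbounded costs of finite variance, and gives an explicit bound for every $N$. Separately, we show that the numerical coefficient in the original statement is incorrect for very small noise. We find the optimal coefficient, and recover the original inequality over the whole parameter range where it is valid.

## 1 Introduction

In online linear optimisation a player picks *actions* $x_1,x_2,\ldots$ from a *domain* $X\subset\mathbb R^d$. After committing to $x_n$ the player learns a *cost vector* $a_n$ and is charged $a_n\cdot x_n$. Performance over $N$ turns is measured by the *regret*
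$$R_N=\sum_{i=1}^N a_i\cdot x_i-\min_{x\in X}\sum_{i=1}^N a_i\cdot x .$$

Algorithm 1 has the classical guarantee $R_N=O(\sqrt N)$ for all bounded cost sequences (see [2] Theorem 1). Anderson and Leith [1] discovered that on strongly convex domains it is *universal*: with no change to the algorithm, the expected regret falls to $O(\log N)$ when the costs are i.i.d. Their proof uses twelve lemmas and two propositions, involving geodesics, derivatives of the unit normal and vector martingale inequalities. Here we replace these with two short lemmas and the variance of a sample mean.

> **Algorithm 1: Online Lazy Gradient Descent.** Fix $\eta>0$. Play $x_1=0$, and for $n\ge1$ play
> $$x_{n+1}=\Pi_X(y_n),\qquad y_n=-\frac{\eta}{\sqrt n}\sum_{i=1}^n a_i .$$

### Terminology and Notation

All norms are Euclidean and $\Pi_X(y)$ is the point of $X$ nearest to $y$. For $m>0$ we call $X$ *$m$-strongly convex* if, whenever $x,z\in X$ and $\alpha\in[0,1]$, it contains the ball with centre $z+\alpha(x-z)$ and radius $\frac m2\alpha(1-\alpha)\|x-z\|^2$. For costs with mean $a$, let $x^*$ minimise $a\cdot x$ over $X$. The *pseudo-regret* is
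$$\mathbb P[R_N]=\mathbb E\sum_{i=1}^N a\cdot(x_i-x^*).$$

### Summary of Contributions

We need only the following hypotheses.

**Assumption 1.** $X$ is a compact $m$-strongly convex set with $0\in X$. Put $D=\max_{x\in X}\|x\|$. (All results below also hold with $D$ the diameter.)

**Assumption 2.** The costs are i.i.d with mean $a\neq0$ and variance $\sigma^2=\mathbb E\|a_n-a\|^2<\infty$.

The hypotheses of [1] are stronger. There the boundary of $X$ is $C^2$ and the costs satisfy $\|a_n\|\le L$ and $\|a_n-a\|\le R$, so that $\sigma\le R$ and $\|a\|^2+\sigma^2\le L^2$. The condition $a\ne0$ is implicit there, as the bounds divide by $\|a\|$.

The main result of [1] is $\mathbb E[R_N]=O\big(\frac{L^2}{m\|a\|}\log N\big)$ for $\eta=\Theta(D/L)$. For general $\eta$ it is stated ([1] Theorem 3) as
$$\mathbb E[R_N]\le\frac{144}{m\|a\|}\left(\frac{\sqrt{8\pi}DR}{\eta}+4R^2\right)\log N+O(1).\tag{1}$$

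Our Theorem 3 gives, for every $\eta>0$, the coefficient $\frac{2}{m\|a\|}(\sigma^2+D^2/\eta^2)$ and an explicit constant term. This yields the order bound in full, and yields (1) whenever $D/\eta\le360R$. The entire proof is in Sections 3 and 4.

Some restriction on $D/\eta$ is unavoidable, because **(1) is false as printed**. It lacks a $D^2/\eta^2$ term, and fails for constant costs on an off-centre disc. Section 5 shows that (1) holds as a general bound exactly when $D/\eta\le\kappa R$, where $\kappa\approx1444.6$.

The simplification comes from never normalising a vector. The original proof compares the unit normals at $x_n$ and $x^*$. It must therefore control the events that a random vector is short or that $x_n$ leaves a coordinate patch. We use only that $x_{n+1}$ is at least as close to $y_n$ as $x^*$ is. This gives a bound that holds for every outcome and is quadratic in the noise, so its expectation can be computed directly.

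## 2 Related Work

One line of work concerns fast rates on curved domains. Huang et al [5] prove logarithmic regret for Follow-the-Leader on smooth strongly convex sets, and for its regularised version on the unit ball. Molinaro [7] simplifies the Follow-the-Leader analysis. Tsuchiya and Ito [9] give a short proof of logarithmic pseudo-regret from quadratic growth at $x^*$, which is also our geometric input. Their argument applies to algorithms such as MetaGrad, and starts from a second-order regret bound for those algorithms. For Algorithm 1 on general strongly convex domains, the only earlier proof we know is that of [1]. The view of $y_n$ as a perturbed point on a ray comes from [1, 2].

Another line concerns the stability of minimisers, and both our lemmas belong to it. Lemma 1 is the classical *scaling inequality* of the Frank-Wolfe literature; see Dunn [4] and Kerdreux et al [6] Lemma 2.1. Lemma 2 is the standard perturbation argument under quadratic growth [3]. Close relatives appear in [5], in [6] Lemmas 2.7 and 3.2, and for bandits in [8]. We claim no novelty for the lemmas, though we prove both. Our contribution to the main proof is the reduction (3) below, which lets the same lemma handle both the actions and the best point in hindsight.

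## 3 Bound for Pseudo-Regret

**Theorem 1.** Under Assumptions 1 and 2, for all $\eta>0$ and $N\ge1$,
$$\mathbb P[R_N]\le\frac{2}{m\|a\|}\left(\|a\|^2+\Big(\sigma^2+\frac{D^2}{\eta^2}\Big)(1+\log N)\right).$$

The idea is that $x_{n+1}$ does at least as well as $x^*$ against a perturbed cost $a+e_n$, where $e_n$ has size about $1/\sqrt n$. On a strongly convex domain, any such point loses only $O(\|e_n\|^2)$ against the true cost.

**Lemma 1.** If $z$ minimises $x\mapsto c\cdot x$ over $X$, then every $x\in X$ satisfies
$$c\cdot(x-z)\ge\tfrac m2\|c\|\|x-z\|^2 .$$

*Proof.* Take $\alpha\in(0,1)$. The function $w\mapsto c\cdot(w-z)$ is nonnegative on $X$, and hence on the ball in the definition of strong convexity. Its minimum over that ball is
$$\alpha\,c\cdot(x-z)-\tfrac m2\alpha(1-\alpha)\|x-z\|^2\|c\|\ \ge\ 0 .$$
Divide by $\alpha$ and let $\alpha\to0$. $\square$

**Lemma 2.** Suppose $x\in X$ and $e\in\mathbb R^d$ satisfy $(a+e)\cdot(x-x^*)\le0$. Then
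$$\|x-x^*\|\le\frac{2\|e\|}{m\|a\|}\qquad\text{and}\qquad 0\le a\cdot(x-x^*)\le e\cdot(x^*-x)\le\frac{2\|e\|^2}{m\|a\|}.$$

*Proof.* Lemma 1, the hypothesis and Cauchy-Schwarz give in turn
$$\tfrac m2\|a\|\|x-x^*\|^2\le a\cdot(x-x^*)\le e\cdot(x^*-x)\le\|e\|\|x-x^*\| .$$
Comparing the two ends gives the first claim. Substituting it into the right end gives the second. $\square$

Write $\varepsilon_n=\frac1n\sum_{i=1}^n(a_i-a)$. The summands are independent with mean zero, so
$$\mathbb E[\varepsilon_n]=0,\qquad\mathbb E\|\varepsilon_n\|^2=\sigma^2/n.\tag{2}$$

*Proof of Theorem 1.* Let $n\ge1$. Since $x_{n+1}$ is the point of $X$ nearest to $y_n$,
$$0\ge\|x_{n+1}-y_n\|^2-\|x^*-y_n\|^2=\|x_{n+1}-x^*\|^2+2(x^*-y_n)\cdot(x_{n+1}-x^*).$$
Drop the square on the right, substitute $y_n=-\eta\sqrt n(a+\varepsilon_n)$ and divide by $2\eta\sqrt n$. This leaves
$$(a+e_n)\cdot(x_{n+1}-x^*)\le0\qquad\text{for}\qquad e_n=\varepsilon_n+\frac{x^*}{\eta\sqrt n}.\tag{3}$$
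As $x^*$ is deterministic, (2) gives
$$\mathbb E\|e_n\|^2=\frac1n\Big(\sigma^2+\frac{\|x^*\|^2}{\eta^2}\Big)\le\frac1n\Big(\sigma^2+\frac{D^2}{\eta^2}\Big).\tag{4}$$
By (3) and Lemma 2, turn $n+1$ contributes at most $\frac{2}{m\|a\|}\mathbb E\|e_n\|^2$ to the pseudo-regret. The first turn contributes at most $\frac{2}{m\|a\|}\|a\|^2$, by Lemma 2 with $e=-a$. Add these using (4) and $\sum_{n<N}1/n\le1+\log N$. $\square$

## 4 Equivalence of $\mathbb E[R_N]$ and $\mathbb P[R_N]$

Passing to expected regret takes one more application of Lemma 2.

**Theorem 2.** Under Assumptions 1 and 2, for all $N\ge1$,
$$0\le\mathbb E[R_N]-\mathbb P[R_N]\le\frac{2\sigma^2}{m\|a\|}.$$

*Proof.* Let $y^*$ minimise $\sum_{i=1}^Na_i\cdot x=N(a+\varepsilon_N)\cdot x$ over $X$. Since $a_i$ is independent of $x_i$, we have $\mathbb P[R_N]=\mathbb E\sum_{i=1}^N a_i\cdot(x_i-x^*)$. Therefore
$$\mathbb E[R_N]-\mathbb P[R_N]=N\,\mathbb E\big[(a+\varepsilon_N)\cdot(x^*-y^*)\big].$$
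The quantity in brackets is nonnegative by the choice of $y^*$. So Lemma 2 applies with $x=y^*$ and $e=\varepsilon_N$, and gives
$$(a+\varepsilon_N)\cdot(x^*-y^*)\le\varepsilon_N\cdot(x^*-y^*)\le\frac{2\|\varepsilon_N\|^2}{m\|a\|}.$$
Take expectations using (2). $\square$

Adding Theorems 1 and 2 proves the main theorem.

**Theorem 3.** Under Assumptions 1 and 2, for all $\eta>0$ and $N\ge1$, Algorithm 1 satisfies
$$\mathbb E[R_N]\le\frac{2}{m\|a\|}\left(\|a\|^2+\sigma^2+\Big(\sigma^2+\frac{D^2}{\eta^2}\Big)(1+\log N)\right).$$
If $\mathbb E\|a_n\|^2\le L^2$ and $\eta=\Theta(D/L)$, this is $O\big(\frac{L^2}{m\|a\|}\log N\big)$. For $\eta=D/L$ it gives
$$\mathbb E[R_N]\le\frac{L^2}{m\|a\|}(6+4\log N).$$

Since $\sigma\le R$ and $144\sqrt{8\pi}>720$, Theorem 3 implies (1) whenever $D/\eta\le360R$.

## 5 The Optimal Coefficient

This section is not needed for Theorem 3. Its purpose is to decide what happens to (1) when $D/\eta>360R$.

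**A Counterexample.** Let $X$ be the unit disc with centre $p=(\frac12,0)$, and let every $a_n=(0,1)$. Then $x^*=(\frac12,-1)$ and $y_n=(0,-\eta\sqrt n)$. For large $n$ we have $x_{n+1}=p+\frac{y_n-p}{\|y_n-p\|}$, so
$$a\cdot(x_{n+1}-x^*)=1-\Big(1+\frac1{4\eta^2n}\Big)^{-1/2}=\frac1{8\eta^2n}+O(n^{-2}).$$
Hence $R_N=\frac{1}{8\eta^2}\log N+O(1)$. The hypotheses of [1] hold for every $R\ge0$, but the coefficient in (1) tends to zero with $R$. So (1) fails for small $R$. The same example contradicts Lemma 7 of [1], from which that coefficient comes.

The correct worst-case coefficient is a quarter of the one in Theorem 3.

**Theorem 4.** (a) Under Assumptions 1 and 2, if $\|a_n-a\|\le R$ then
$$\mathbb E[R_N]\le\frac1{2m\|a\|}\Big(\sigma^2+\frac{D^2}{\eta^2}\Big)\log N+O(1).$$

(b) Given $R\ge0$, $t>0$ and $\theta\in(0,1)$, there is an instance satisfying the hypotheses of [1], with $m=\|a\|=1$, $\|a_n-a\|=R$ and $D/\eta=t$, for which
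$$\mathbb E[R_N]\ge\tfrac12(R^2+\theta^2t^2)\log N-O(1).$$

*Proof of (a).* We apply Lemma 1 at the action as well as at $x^*$. Put
$$x=x_{n+1},\qquad r=\|x-x^*\|,\qquad f=\varepsilon_n+\frac{x}{\eta\sqrt n},\qquad s=\|\varepsilon_n\|+\frac D{\eta\sqrt n}.$$
Then $\|e_n\|,\|f\|\le s$. By (3) and Lemma 2 we have $r\le 2s/(m\|a\|)$.

For $z\in X$, the function $\|x+\alpha(z-x)-y_n\|^2$ on $[0,1]$ is least at $\alpha=0$, so $(x-y_n)\cdot(z-x)\ge0$. Since $x-y_n=\eta\sqrt n(a+f)$, the point $x$ minimises the cost $a+f$ over $X$. Using $(f-e_n)\cdot(x-x^*)\ge0$ and then Lemma 1,
$$(a+e_n)\cdot(x-x^*)\le(a+f)\cdot(x-x^*)\le-\tfrac m2(\|a\|-s)r^2 .$$
Rearrange, and maximise the bracket below over $r$, to get
$$a\cdot(x-x^*)\le\Big(\|e_n\|r-\tfrac m2\|a\|r^2\Big)+\tfrac m2sr^2\le\frac{\|e_n\|^2}{2m\|a\|}+\frac{2s^3}{m\|a\|^2}.\tag{5}$$

In the expansion of $\mathbb E\|\sum_{i\le n}(a_i-a)\|^4$, a term vanishes if some index occurs exactly once. At most $3n^2$ terms remain, so $\mathbb E\|\varepsilon_n\|^4\le3R^4/n^2$. Hence $\mathbb E s^3\le(\mathbb Es^4)^{3/4}=O(n^{-3/2})$, which is summable. Sum the expectations of (5) using (4), and apply Theorem 2. $\square$

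*Proof of (b).* We use a thin oval that agrees with a unit circle near $x^*$. Fix a small $h\in(0,1)$. Choose a smooth $\pi$-periodic function $\rho:\mathbb R\to(0,1]$ that equals $1$ on $[-h,h^2]$ and has integral at most $h+2h^2$ over a period. Then
$$\gamma(u)=\int_{-h}^u\rho(v)(\cos v,\sin v)\,dv$$
is a smooth closed convex curve through the origin, with curvature $1/\rho\ge1$. Let $X$ be the region it bounds. A convex body with $C^2$ boundary and all principal curvatures at least $\lambda>0$ is $\lambda$-strongly convex ([5] Proposition 4). So $X$ is $1$-strongly convex. Its diameter is at most half its perimeter, whence $D\le h+2h^2$.

For $u\in[-h,h^2]$ we have
$$\gamma(u)=p+(\sin u,-\cos u),\qquad p=(\sin h,\cos h).$$
Take $\eta=D/t$ and $a_n=(RB_n,1)$ for independent uniform signs $B_n$. Then $a=(0,1)$ and $x^*=\gamma(0)$. The vector $y_n-p$ is a positive multiple of $(-T_n,-1)$, where
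$$T_n=\frac{\eta RZ_n+\sin h}{\eta\sqrt n+\cos h},\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^nB_i .$$

Suppose $\eta\sqrt n\ge1$, so that $\|y_n-p\|\ge1$. If $|T_n|\le h^2$ then $y_n$ lies on the outward normal ray at $\gamma(-\arctan T_n)$. That point is therefore $x_{n+1}$, and
$$a\cdot(x_{n+1}-x^*)=1-(1+T_n^2)^{-1/2}\ge\tfrac12T_n^2-\tfrac38T_n^4 .$$
It follows that for every value of $T_n$,
$$a\cdot(x_{n+1}-x^*)\ge\frac{T_n^2}2-\frac{T_n^4}{2h^4},$$
because the right side is negative when $|T_n|>h^2$. From $\mathbb EZ_n=0$, $\mathbb EZ_n^2=1$ and $\mathbb EZ_n^4\le3$ we get
$$\mathbb ET_n^2=\frac1n\Big(R^2+\frac{\sin^2h}{\eta^2}\Big)+O(n^{-3/2}),\qquad\mathbb ET_n^4=O(n^{-2}).$$
For $h$ small enough, $\frac{\sin h}{\eta}\ge\frac{t\sin h}{h+2h^2}\ge\theta t$. Sum over $n$ and use $\mathbb E[R_N]\ge\mathbb P[R_N]$. $\square$

**Corollary 1.** Let $\kappa\approx1444.6$ be the positive root of $\frac12(1+\kappa^2)=144(\sqrt{8\pi}\,\kappa+4)$. Under the hypotheses of [1], inequality (1) holds whenever $D/\eta\le\kappa R$. For any values of $R$ and $D/\eta$ with $D/\eta>\kappa R$, it fails on some instance.

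*Proof.* For $t=D/\eta$, the inequality $\frac12(R^2+t^2)\le144(\sqrt{8\pi}\,tR+4R^2)$ is equivalent to $t\le\kappa R$. If it holds, apply Theorem 4(a) with $\sigma\le R$. Otherwise apply Theorem 4(b) with $\theta$ close to $1$. $\square$

## 6 Conclusion

Each action of Online Lazy Gradient Descent does at least as well as $x^*$ against a small perturbation of the mean cost, and so does the best point in hindsight. Strong convexity makes the resulting loss quadratic in the perturbation, and a variance computation then gives logarithmic expected regret. Neither smoothness of the domain nor boundedness of the costs is needed. For bounded costs, the optimal worst-case coefficient of $\log N$ for this algorithm is $(R^2+D^2/\eta^2)/(2m\|a\|)$.
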